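# The Width of Sharp Bounds on Conditional Interventional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal effect is not identifiable, the diagram and the data still confine it between two sharp bounds. We determine the distance between these bounds, up to a constant factor, in every semi-Markovian diagram. The bounds are taken over models whose mechanisms in the C-components of the treatments have densities in a prescribed range. The data must be positive and come from a model lying inside that range with a margin.

The width is then comparable to a sum of cut norms of functions that an explicit algorithm extracts from the data. The constant depends on the range, the margin, the number of nodes in those C-components and, for conditional effects, the number of treatment values. It depends on no other state space. For finite variables whose mechanisms all have such a margin, we derive a weighted back-door hedge criterion: the worst-case width is comparable to the largest product of arrow strengths that connects a hedge to the outcome. We also show that approximating the width within any constant factor is NP-hard in one fixed diagram.

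## 1 Introduction

A causal diagram $G$ and an observational distribution $P$ may or may not determine $P_x(y|z)$, the distribution of outcomes $Y$ given measurements $z$ after the action $do(x)$. [Shpitser & Pearl, 2006b] characterized the diagrams in which they always do, building on [Tian & Pearl, 2002], [Shpitser & Pearl, 2006a] and [Huang & Valtorta, 2006]. Later corrections and extensions appear in [Shpitser, 2023] and [Kivva, Etesami, & Kiyavash, 2023]. The obstruction has two parts. A *hedge* conceals a mechanism from the data, and paths carry the concealed difference to the outcome.

Such a criterion gives the same verdict on an effect known to within $0.001$ and on an effect about which almost nothing is known. A decision maker needs to know how much ambiguity the hedge leaves.

Formulas for sharp bounds are known in special diagrams [Manski, 1990], [Balke & Pearl, 1997], [Sachs et al., 2023]. For diagrams with at most two hidden causes per C-component, [Bellot, 2026] characterizes when a single linear program gives them. In general diagrams with finite variables, they are optima of polynomial programs [Zhang, Tian, & Bareinboim, 2022], [Duarte et al., 2024]. Identification at one fixed distribution is discussed in [Chen & Darwiche, 2024]. We know of no published two-sided estimate of the width that covers all diagrams.

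This paper gives such an estimate, under the range and margin assumptions of Definition 1. We write an effect as a known number plus one term for each set of nodes concealed by hedges. The size of a term is a cut norm determined by $P$. The sum of these norms bounds the ambiguity from above, and our main theorem shows that a fixed fraction of it is attained in both directions. Because the fraction does not deteriorate as state spaces grow, we can then read the worst-case width of a conditional effect off a weighted diagram, and prove that approximating the width is hard.

## 2 Motivation: Degrees of Non-identifiability

A drug $X$ affects a laboratory value $A_1$. Recovery $Y$ depends on $A_1$ and on a second value $A_2$. The diagram is
$$X\to A_1\to Y\leftarrow A_2,\qquad X\leftrightarrow A_2\leftrightarrow A_1 .$$
It contains a hedge, so $P_x(Y=1)$ is not identifiable.

Let each laboratory value have $q$ levels, and let $m(a_1,a_2)=P(Y=1|a_1,a_2)$. Let $\tilde m$ be this table after its rows and columns are centered. Under the assumptions of Theorem 2, the width of the bounds is comparable, uniformly in $q$, to
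$$\max_{|\phi_1|,|\phi_2|\le1}\ q^{-2}\sum_{a_1,a_2}\tilde m(a_1,a_2)\phi_1(a_1)\phi_2(a_2). \tag{1}$$

- If $m$ is additive, (1) is zero.
- If $m=\frac12+\frac14\sigma(a_1)\sigma(a_2)$ for a sign function $\sigma$ of mean zero, (1) equals $\frac14$.
- If $4m-2$ is a Hadamard matrix, the entries of $m$ are just as far from $\frac12$, but (1) is at most $\frac14q^{-1/2}$.

The same hedge is thus harmless, serious or nearly harmless, and the hospital's records show which.

## 3 Notation and Definitions

Let $G$ be a diagram on a finite node set $V$, with directed and bidirected arcs and no directed cycle. For $A\subseteq V$, let $Fa(A)=A\cup Pa(A)$. A *root* of $A$ is a node of $A$ with no child in $A$. A nonempty set is *connected* if the bidirected arcs inside it connect it. The *components* (C-components) of $A$ are its maximal connected subsets. Each node counts as its own ancestor.

Each node $a$ takes values $v_a$ in a space $\Omega_a$, which is either a finite set with at least two points or the unit interval. Densities and integrals refer to the uniform probability measure $\mu$ on these spaces. The operator $\mathsf E_a$ integrates out $v_a$, and $\int$ integrates out all coordinates.

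A *model* $M$ has finitely many independent hidden variables $U$, with arbitrary state spaces. The children of each hidden variable are pairwise joined by bidirected arcs. Each node $a$ has a *mechanism* $p_a$, a bounded density for $v_a$ given its observed and hidden parents. All results also hold if each hidden variable is limited to two children, since our constructions preserve that restriction.

Following [Tian & Pearl, 2002], put $Q[A]=\mathbb E_U\prod_{a\in A}p_a$. Then:

- **(Q1)** $Q[A]$ depends only on the coordinates in $Fa(A)$.
- **(Q2)** $Q[A]$ is the product of $Q[C]$ over the components $C$ of $A$.
- **(Q3)** $\mathsf E_hQ[A]=Q[A\setminus h]$ for each root $h$ of $A$.

The observational density is $P=Q[V]$. We assume throughout that $P>0$, and we identify functions that agree almost everywhere. A model is *compatible* with $P$ if its observational density is $P$.

Fix the treatments $X$ and let $D=V\setminus X$, so that $Q[D]$ is the density of $P_x$. A *query* is an integrable function $f$ of all coordinates, and its value is
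$$\theta_f(M)=\int f\,Q[D].$$
For finite variables, $f=1\{X=x,Y=y\}/\mu(x)$ gives $P_x(y)$. Contrasts are also queries. So are the sequential plans of [Shpitser & Pearl, 2006b], where $1\{X=x\}$ becomes the indicator that every treatment follows the plan.

Let $T$ be the union of the components of $V$ that meet $X$, and let $k=|T|$.

**Definition 1 (range and margin)** *Fix $0\le\ell<1<\Lambda$. A model is admissible if $\ell\le p_a\le\Lambda$ for all $a\in T$. It has margin $\gamma>0$ if $\ell+\gamma\le p_a\le\Lambda-\gamma$ for all $a\in T$. The sharp bounds on a quantity are its infimum and supremum over admissible compatible models. Their difference is the width.*

The range limits the influence of hidden causes, in the spirit of the sensitivity model of [Tan, 2006]. If every node of $T$ has at most $q$ values, the choice $\ell=0$, $\Lambda=q+1$ makes every model admissible. The bounds are then the usual sharp bounds, and the margin only asks that the true mechanisms in $T$ be bounded away from zero.

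We write $\alpha\asymp\beta$ when each of $\alpha,\beta$ is at most a constant times the other.

## 4 Hedges and Unconditional Bounds

For a connected set $C\subseteq W$, let $cl_W(C)$ be the largest connected $F$ with $C\subseteq F\subseteq W$ whose roots all lie in $C$. It exists because such sets are closed under union. Call $C$ *intrinsic in $W$* if $cl_W(C)=C$ (compare [Richardson et al., 2023]). When $W=V$ we omit it. The following facts are standard.

**Lemma 1**

(a) *If $S$ is intrinsic in $W$ and $C\subseteq S$ is connected, then $cl_W(C)\subseteq S$.*

(b) *The components of $W$ are intrinsic in $W$. If $S$ is intrinsic in $W$ and $h$ is a root of $S$, so are the components of $S\setminus h$.*

(c) *If $S$ is intrinsic, then $P$ determines $Q[S]$.*

*Proof:* (a) The set $cl_W(C)\cup S$ is connected and has its roots in $S$, so it equals $S$.

(b) The first claim is immediate. Let $C$ be a component of $S\setminus h$. By (a), $cl_W(C)\subseteq S$. It cannot contain $h$, which would be a root outside $C$. Hence it equals $C$.

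(c) Start from $F=V$. Repeatedly delete a root of $F$ outside $S$, or pass to the component containing $S$. The process ends at $S$. A deletion is computed by (Q3). For the other step, order $F$ topologically as $a_1,a_2,\dots$ and let $F_i=\{a_1,\dots,a_i\}$. Then (Q3) gives each $Q[F_i]$, and (Q2) gives $Q[C]=\prod_{a_i\in C}Q[F_i]/Q[F_{i-1}]$ for each component $C$. The denominators are positive because $P$ is. □

**Definition 2 (hedged set)** *A nonempty set $A\subseteq D$ is hedged if $cl(C)$ meets $X$ for every component $C$ of $A$.*

Here $cl(C)$ and $C$ play the roles of the two forests of a hedge. Every hedged set lies in $T$. A connected subset of $D$ that contains a connected hedged set is hedged, because $cl$ is monotone.

We measure functions on a hedged set by a version of the cut norm of [Frieze & Kannan, 1999].

**Definition 3 (cut norm)** *A product on $A$ is a function $t=\prod_{a\in A}\phi_a$, where $\phi_a$ depends only on $Fa(a)$ and $|\phi_a|\le1$. It is balanced if $\mathsf E_a\phi_a=0$ for every $a\in A$. Let $\|g\|_A=\sup|\int g\,t|$, over all products $t$ on $A$.*

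---

function **EXPAND**($f$, $X$, $P$, $G$)

INPUT: a query $f$, treatments $X$, a positive density $P$, a diagram $G$.

OUTPUT: a number $f_\emptyset$, and a function $f_A$ for each hedged set $A$.

1. Set $g_D=f$ and mark $D$. All other $g_A$, and all $f_A$, start at zero.
2. Visit the nonempty marked sets $A$ in order of decreasing size, applying line 3 or line 4 to each.
3. If $A$ has an intrinsic component, let $S$ be the first one in a fixed order. Add $g_AQ[S]$ to $g_{A\setminus S}$ and mark $A\setminus S$.
4. Otherwise, for each root $h$ of $A$ in turn, add $\mathsf E_hg_A$ to $g_{A\setminus h}$, subtract it from $g_A$, and mark $A\setminus h$. Then let $f_A$ be $g_A$ with the coordinates outside $Fa(A)$ integrated out.
5. Return $f_\emptyset=\int g_\emptyset$ and the functions $f_A$.

Figure 1: Expansion of a query over hedged sets. $Q[S]$ is computed by Lemma 1(c).

---

The output of **EXPAND** is linear in $f$. Define
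$$\Gamma(f)=\sum_{A\text{ hedged}}\|f_A\|_A .$$
This number depends only on the query, the treatments, the diagram and the data.

**Theorem 1 (soundness)** *Every compatible model $M'$ satisfies*
$$\theta_f(M')=f_\emptyset+\sum_{A\text{ hedged}}\int f_A\,Q'[A]. \tag{2}$$
*If $M'$ is admissible, then $|\theta_f(M')-f_\emptyset|\le\Lambda^k\,\Gamma(f)$.*

*Proof:* By Lemma 1(b), each component $C$ of a marked set is intrinsic in $D$. If $cl(C)$ avoids $X$, then $cl(C)=cl_D(C)=C$. So $C$ is intrinsic or hedged, and line 4 is applied only to hedged sets.

Line 3 moves the term $\int g_AQ'[A]$ to a smaller set without changing its value, by (Q2) and Lemma 1(c). Line 4 moves parts of the term, using $\int(\mathsf E_hg)\,Q'[A]=\int(\mathsf E_hg)\,Q'[A\setminus h]$, which follows from (Q3). What remains is $\int f_AQ'[A]$, by (Q1). This proves (2).

For admissible $M'$, the function $Q'[A]/\Lambda^{|A|}$ is an average of products on $A$. The inequality follows. □

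There is also a description in terms of the true model $M$. Let
$$\Delta(f)=\sup_{A,\,t}\Big|\int f\;t\;Q[D\setminus A]\Big|,$$
where $A$ ranges over hedged sets and $t$ over balanced products on $A$. Put $\Delta(f)=0$ if there is no hedged set. This measures the joint response of the query to changes in all the mechanisms of a hedged set.

**Theorem 2 (tightness)** *Let $P>0$ be generated by a model $M$ with margin $\gamma$, and let $\theta^-,\theta^+$ be the sharp bounds on $\theta_f$. Then*
$$\theta^+-\theta_f(M)\ \asymp\ \theta_f(M)-\theta^-\ \asymp\ \Gamma(f)\ \asymp\ \Delta(f),$$
*with constants depending only on $k$, $\Lambda$ and $\gamma$.*

*Proof:* See Appendix. □

Under these assumptions, the interval $f_\emptyset\pm\Lambda^k\Gamma(f)$ contains the sharp bounds and is wider by at most a constant factor.

In the example of Section 2, $\{A_1,A_2\}$ is the only hedged set. Line 3 absorbs the mechanism of $Y$, and line 4 centers in $a_1$ and $a_2$. This leaves $f_A=\tilde m\cdot1\{X=x\}/\mu(x)$, whose norm is (1).

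Positivity of $P$ cannot replace the margin. Take binary variables with $Z\to X\to Y$ and $X\leftrightarrow Y$, and let all models be admissible. Consider three equally likely types of unit:

- $X=Z$, and $Y=1$ if treated;
- $X=1-Z$, and $Y=0$ if treated;
- $X=1$, and $Y$ is a fair coin.

Untreated units get a fair coin for $Y$. Then $P>0$ and $P(X=1,Y=1|Z=1)=P(X=1,Y=0|Z=0)=\frac12$. These two numbers are lower bounds for $P_{X=1}(Y=1)$ and $P_{X=1}(Y=0)$. So the width is zero, although $\Gamma>0$.

## 5 Bounds on Conditional Interventional Distributions

In this section $X$ has finitely many values, and $X,Y,Z$ are disjoint. Let $\psi$ be a bounded function of $Y$. Let $O$ be a set of values of $Z$ with $\pi=P(X=x,Z\in O)>0$. Put
$$e=1\{X=x,Z\in O\}/\mu(x),\qquad f=\psi e .$$
The conditional mean of $\psi$ given $Z\in O$ under $do(x)$ is $r(M)=\theta_f(M)/\theta_e(M)$.

The numerator and denominator can both be ambiguous while their ratio is not. What matters is how far their expansions are from being proportional. For a real number $s$, let
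$$R(s)=\frac{|f_\emptyset-s\,e_\emptyset|+\Gamma(f-se)}{\pi}.$$
This is a convex function determined by the data.

**Theorem 3** *Let $P>0$ be generated by a model $M$ with margin $\gamma$. Write $r=r(M)$, and let $r^-,r^+$ be the sharp bounds. Then $[r^-,r^+]\subseteq s\pm\Lambda^kR(s)$ for every $s$, and*
$$r^+-r\ \asymp\ r-r^-\ \asymp\ \inf_sR(s)\ \asymp\ \Delta(f-re)/\pi ,$$
*with constants depending only on $k$, $\Lambda$, $\gamma$ and $|\Omega_X|$.*

*Proof:* Let $M'$ be admissible and compatible. The mechanisms of $X$ have product at most $|\Omega_X|$, so $P\le|\Omega_X|\,Q'[D]$. By (Q2) and Lemma 1, also $Q'[D]\le\Lambda^kQ[V\setminus T]\le(\Lambda/\gamma)^kP$. Therefore
$$\pi\le\theta_e(M')\le|\Omega_X|(\Lambda/\gamma)^k\pi .$$
Now $r(M')-s=\theta_{f-se}(M')/\theta_e(M')$, so Theorem 1 gives the inclusion.

Take $s=r$, so that $\theta_{f-re}(M)=0$. By Theorem 2, both $r^+-r$ and $r-r^-$ are comparable to $\Gamma(f-re)/\pi$ and to $\Delta(f-re)/\pi$. Theorem 1 applied to $M$ gives $|f_\emptyset-re_\emptyset|\le\Lambda^k\Gamma(f-re)$, so $R(r)=O(r^+-r^-)$. The inclusion gives $r^+-r^-\le2\Lambda^k\inf_sR(s)$. □

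We now turn this into a graphical statement. For the rest of the section we make the following assumptions.

**(F)** All observed variables are finite, $O=\{z\}$, and $\psi$ is the indicator of an event on $Y$. We have $\ell+\gamma<1<\Lambda-\gamma$, and *every* mechanism of the generating model $M$ lies in $[\ell+\gamma,\Lambda-\gamma]$.

Constants may now depend on $G,\ell,\Lambda,\gamma$ and $|\Omega_X|$. Let $\langle\cdot\rangle$ denote the average over the other coordinates with $X,Z$ held at $x,z$. Under (F) we have $\pi\asymp\mu(z)$, so Theorem 3 gives
$$r^+-r^-\ \asymp\ \sup_{A,\,t}\big|\langle(\psi-r)\,t\,Q[D\setminus A]\rangle\big| . \tag{3}$$

Let $\hat G$ be $G$ with each bidirected arc replaced by a hidden common parent. Give each arrow $\alpha$ of $\hat G$ a number $\rho_\alpha\in[0,1]$. For a set $L$ of arrows, put $\rho_L=\prod_{\alpha\in L}\rho_\alpha$.

**Definition 4 (strengths)** *A model on $\hat G$ has strengths $\rho$ if, for every node $a\in V$ and nonempty set $F$ of arrows into $a$, all mixed differences of $p_a$ in the arguments supplied by $F$ have absolute value at most $\rho_F$.*

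Thus changing one parent moves the mechanism by at most the strength of its arrow. The interaction of several parents is at most the product of their strengths. Strengths describe only the model that generated the data. The other admissible models need not obey them.

**Definition 5 (witness)** *Let $A$ be hedged, and let $L$ be a set of arrows of $\hat G$, none pointing into $X$. Form a graph $H$ on the nodes of $\hat G$ and one new node $U_*$. Its arrows are those of $L$, all directed arcs of $G$ into $A$, and an arrow from $U_*$ to each node of $A$. The pair $(A,L)$ is a witness if, in $H$,*

1. *every node of $A$ is an ancestor of $Y\cup Z$, and*
2. *$U_*$ is d-connected to $Y$ given $X\cup Z$.*

**Theorem 4 (weighted back-door hedge criterion)** *Fix $G,X,Y,Z$ and $\Omega_X$. Let $W(\rho)$ be the supremum of $r^+-r^-$ over all choices of the other finite state spaces, all generating models with strengths $\rho$ satisfying (F), and all $x,z,\psi$. Then, uniformly in $\rho$,*
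$$W(\rho)\ \asymp\ \max\{\rho_L:(A,L)\text{ is a witness}\},$$
*where the maximum is zero if there is no witness.*

*Proof:* See Appendix. □

If all strengths equal $\rho$ and a witness exists, the worst-case width has order $\rho^\kappa$, where $\kappa$ is the least size of $L$ in a witness. If the strengths are 0 or 1, the theorem says which absent arrows restore identification, under (F), even though the analyst has not assumed their absence.

Directed arcs into $A$ cost nothing, because the hedge can conceal their strength. For example, let $X\to Z$ and $X\leftrightarrow Z$.

- Add $Z\to Y$. Then $P_x(y|z)$ has no witness, while the worst-case width of $P_x(y)$ has order $\rho_{Z\to Y}$.
- Add $Z\leftarrow B\to Y$ instead. Then $P_x(y)$ has no witness, while the worst-case width of $P_x(y|z)$ has order $\rho_{B\to Y}$, however weak $B\to Z$ is.

In some diagrams no data satisfying (F) make the bounds narrow.

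**Corollary 1** *Assume (F). If some $(A,\emptyset)$ is a witness, then for every generating model and all $x,z$, some event on $Y$ has width at least a positive constant. Otherwise all widths are zero at the uniform distribution.*

*Proof:* The second claim is Theorem 4 with $\rho=0$.

For the first, the definition of a witness shows that the roots of $A$ lie in $Y\cup Z$ and that $Fa(A)$ contains some $b\in Y$. For each node $a$, let $\chi_a$ be the centered indicator of a subset of $\Omega_a$ with measure in $[\frac13,\frac23]$. Let $t$ be the product of $\chi_a$ over the set consisting of $b$ and the roots of $A$. By Lemma 2 of the Appendix, $t$ is a bounded combination of balanced products on $A$.

With $z$ fixed, $t$ is a function of $Y$ that is bounded away from zero. It takes each sign on a set of measure at least $\frac13$. Let $\psi=1\{t>0\}$. Then $(\psi-r)t$ equals $(1-r)|t|$ where $t>0$ and $r|t|$ elsewhere. Since $Q[D\setminus A]$ is bounded below, so is the right side of (3). □

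## 6 Connections to Existing Algorithms

Suppose the margin assumption holds. When **ID** succeeds, Theorem 2 forces $\Gamma(f)=0$, and **EXPAND** returns the effect as $f_\emptyset$. When **IDC** succeeds, Theorem 3 shows that the conditional effect is the unique zero of $R$. The recursion in **EXPAND** is related to the Möbius parameterization of [Evans & Richardson, 2019], but it acts on the query.

Now fix $G$, and let $P$ and $f$ be finite tables of rationals. Then **EXPAND** runs in polynomial time, and so does the test of whether $\Gamma(f)=0$.

Evaluating the norms is a separate problem. Suppose that, for each hedged $A$, at most two distinct sets among $Fa(a)$, $a\in A$, are maximal under inclusion. For each value of the shared coordinates, the norm is then the maximum of a bilinear form over sign vectors. This can be approximated within a constant factor in polynomial time [Alon & Naor, 2006], and hence so can the width, for a fixed range and margin.

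In general no method can do this unless P = NP. We use the link between linear equations modulo 2 and trilinear forms studied in [Khot & Naor, 2008].

**Theorem 5** *There is a fixed diagram with eight nodes in which it is NP-hard to approximate the width of the bounds on $P_x(y)$, taken over all models, within any constant factor. The input is a positive table $P$, and the state spaces of three covariates are part of the input.*

*Proof:* Take $\pm1$-valued nodes $X,A_1,A_2,A_3,Y$ and covariates $B_1,B_2,B_3\in\{1,\dots,n\}$. For each $i$, include the arcs
$$X\to A_i,\quad X\leftrightarrow A_i,\quad B_i\to A_i,\quad A_i\to Y,\quad B_i\to Y .$$
Let all nodes except $Y$ be uniform and independent. Let $p_Y=1+\frac12\,y\,a_1a_2a_3F(b_1,b_2,b_3)$, where $|F|\le1$. With $\ell=0$ and $\Lambda=2$, all models are admissible, and this model has margin 1.

The hedged sets are the nonempty subsets of $\{A_1,A_2,A_3\}$. For the query $P_x(Y=1)$, only the full set contributes to $\Delta$. Let $\tilde F$ be the trilinear form with coefficients $F$. By Theorem 2, the width is within an absolute constant factor of $n^{-3}\max\tilde F(\xi_1,\xi_2,\xi_3)$, where the $\xi_i$ are sign vectors.

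Take a system of equations modulo 2 in $n$ unknowns, each involving three distinct unknowns. In sign variables, the fraction satisfied minus the fraction violated is a multilinear cubic form $c(\xi)$. For every $\varepsilon>0$, it is NP-hard to distinguish $\max c\ge1-\varepsilon$ from $\max c\le\varepsilon$ [Håstad, 2001].

Choose $F$ symmetric with $\tilde F(\xi,\xi,\xi)=c(\xi)$. Then
$$\tilde F(\xi_1,\xi_2,\xi_3)=\frac1{48}\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,c(s_1\xi_1+s_2\xi_2+s_3\xi_3).$$
Since $c$ is odd, multilinear and homogeneous, $|c|\le27\max c$ on $[-3,3]^n$. Hence $\max c\le\max\tilde F\le\frac92\max c$. A constant-factor approximation of the width would separate the two cases for small $\varepsilon$. □

## 7 Conclusions

For positive data from a model with a margin, the ambiguity of a causal effect is given up to a constant factor by cut norms attached to hedged sets. The same holds for conditional effects of finite treatments. Under (F), the worst case is a product of arrow strengths that can be read from the diagram.

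Our constants grow very quickly with $k$, and we have not tried to improve them. Their true order is open. So is the size of the bounds when the confounded variables have large state spaces and their densities are unrestricted.

## Appendix

We begin with three lemmas. An *atom* on $A$ is a function $\mathbb E_U\prod_{a\in A}\phi_a$. Here the hidden variables $U$ are arranged as in a model of $G$, the factor $\phi_a$ depends on $Fa(a)$ and the hidden parents of $a$, and $|\phi_a|\le1$. The atom is *balanced* if $\mathsf E_a\phi_a=0$ for all $a\in A$.

Products are the atoms without hidden variables. Every atom $t$ on $A$ satisfies $|\int g\,t|\le\|g\|_A$. Multiplying atoms on disjoint sets gives an atom on the union, by using independent copies of the hidden variables.

Let $\mathsf C_A=\prod_h(1-\mathsf E_h)$, where $h$ ranges over the roots of $A$.

**Lemma 2** *If $t$ is an atom on $A$, then $\mathsf C_At$ is a combination of at most $2^{|A|}$ balanced atoms on $A$, with coefficients of absolute value at most $2^{|A|}$. If $t$ is a product, these atoms are products.*

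*Proof:* A root $h$ occurs only in $\phi_h$. So $1-\mathsf E_h$ replaces $\phi_h$ by $\phi_h-\mathsf E_h\phi_h$, which is balanced and bounded by 2.

Treat the other nodes $a$ in turn. Choose a child $b\in A$ of $a$. Split $\Omega_a$ into two parts with measures in $[\frac13,\frac23]$, and split each term according to the part containing $v_a$. Consider the term for the part $\Omega'$, whose complement is $\Omega''$. Place the indicator $1_{\Omega'}(v_a)$ in the factor $\phi_b$, and replace $\phi_a$ by
$$\phi_a1_{\Omega'}-1_{\Omega''}\,\mathsf E_a(\phi_a1_{\Omega'})/\mu(\Omega'').$$
The term is unchanged, because $\phi_b$ now vanishes when $v_a\in\Omega''$. The new factor is balanced and bounded by 2. Multiplying $\phi_b$ by a function of $v_a$ does not disturb its balance. At the end, divide each factor by 2. □

The next lemma is a small-amplitude form of the parity construction of [Shpitser & Pearl, 2006a]. Perturbations indexed by connected sets were used by [Evans, 2018] to find the dimension of the observational model.

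**Lemma 3 (insertion)** *Let $t$ be a balanced atom on a connected set $C$, and let $\eta$ be real. The mechanisms in $C$ can each be changed by at most $|\eta|^{1/|C|}$, keeping their integrals equal to one, so that*
$$Q'[B]=\begin{cases}Q[B]+\eta\,t\,Q[B\setminus C]&\text{if }C\subseteq B,\\ Q[B]&\text{otherwise.}\end{cases}$$

*Proof:* Put a new independent fair sign on each arc of a bidirected spanning tree of $C$. Let $\sigma_a$ be the product of the signs on the arcs at $a$. Choose numbers $\eta_a$ of equal absolute value with $\prod_{a\in C}\eta_a=\eta$. Using fresh copies of the hidden variables of $t$, set
$$p'_a=p_a+\eta_a\sigma_a\phi_a\qquad(a\in C).$$
Expand $\prod_{a\in B}p'_a$ according to the set $F\subseteq B\cap C$ of nodes that contribute their second term. Unless $F$ is empty or equals $C$, some tree arc has exactly one end in $F$, and the term has mean zero. The two remaining terms give the formula. □

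Insertions on a hedged set can change $P$. The next lemma restores $P$ without undoing their effect on $P_x$.

**Lemma 4 (repair)** *There is $\eta_0\in(0,1]$, depending only on $k,\Lambda,\gamma$, with the following property. Let $M$ have margin $\gamma$. Let $A$ be hedged, with components $C_1,\dots,C_m$. Let $t_i$ be a balanced product on $C_i$, and let $|\eta_i|\le\eta_0$. Then some admissible compatible model $M'$ satisfies, for all $B\subseteq D$,*
$$Q'[B]=\sum_{I:\;C_I\subseteq B}\ \Big(\prod_{i\in I}\eta_it_i\Big)\,Q[B\setminus C_I],\qquad C_I=\bigcup_{i\in I}C_i . \tag{4}$$

*Proof:* Implied constants depend only on $k$ and $\Lambda$. Write $\tilde Q$ for the current system. Properties (Q1)–(Q3) do not use nonnegativity, so they hold throughout.

First insert $\eta_1t_1,\dots,\eta_mt_m$ by Lemma 3. This gives (4). Then process the intrinsic sets that meet $X$, in order of increasing size. They lie in $T$, so there are at most $2^k$ of them. We maintain two properties.

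1. For each $B\subseteq T$, the difference $\tilde Q[B]-Q[B]$ is a combination of $O(1)$ atoms on $B$ with coefficients $O(\eta_0)$.
2. $\tilde Q[S]=Q[S]$ for each intrinsic $S$ that avoids $X$ or has been processed.

Since $Q[B]/\Lambda^{|B|}$ is an atom for $B\subseteq T$, any insertion within $T$ with coefficient $O(\eta_0)$ preserves property 1, with larger constants. So property 1 holds after the first $m$ insertions. Property 2 also holds then: by Lemma 1(a), an intrinsic set containing some $C_i$ contains $cl(C_i)$, and so meets $X$.

Let $S$ be the next set, and put $d=Q[S]-\tilde Q[S]$. For a root $h$ of $S$, the components of $S\setminus h$ are smaller intrinsic sets, by Lemma 1(b). Hence (Q2), (Q3) and property 2 give
$$\mathsf E_hd=Q[S\setminus h]-\tilde Q[S\setminus h]=0 .$$
Thus $d=\mathsf C_Sd$. By property 1 and Lemma 2, $d$ is a combination of $O(1)$ balanced atoms on $S$ with coefficients $O(\eta_0)$.

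Insert these atoms one at a time. Together they add exactly $d$ to $\tilde Q[S]$. They affect only supersets of $S$, so they leave alone all earlier sets and all subsets of $D$. Both properties, and (4), are preserved.

At the end, property 2 covers every component of $V$. By (Q2), the observational density is $P$. We made $O(1)$ insertions, each changing mechanisms in $T$ by $O(\eta_0^{1/k})$. For small $\eta_0$ the total change is at most $\gamma$, so the result is an admissible model. □

**Proof of Theorem 2.** Let $A$ be hedged and let $t$ be a balanced product on $A$. Write $t=t_1\cdots t_m$ according to the components of $A$. Apply Lemma 4 with $\eta_i=\eta_0\xi_i$ for each $\xi\in\{\pm1\}^m$, obtaining models $M^\xi$. Averaging (4) over $\xi$ gives, for $B\subseteq D$,
$$\operatorname{avg}_\xi Q^\xi[B]=Q[B],\qquad \operatorname{avg}_\xi\ \xi_1\cdots\xi_m\,Q^\xi[B]=\begin{cases}\eta_0^m\,t\,Q[B\setminus A]&\text{if }A\subseteq B,\\0&\text{otherwise.}\end{cases}\tag{5}$$

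Take $B=D$. The differences $\theta_f(M^\xi)-\theta_f(M)$ have mean zero, and their mean absolute value is at least $\eta_0^k|\int f\,t\,Q[D\setminus A]|$. Their positive and negative parts each have half this mean absolute value. Therefore
$$\theta^+-\theta_f(M)\ge\tfrac12\eta_0^k\Delta(f),\qquad\theta_f(M)-\theta^-\ge\tfrac12\eta_0^k\Delta(f).$$
By Theorem 1, both left sides are at most $2\Lambda^k\Gamma(f)$. It remains to prove that $\Gamma(f)=O(\Delta(f))$.

Write (2) for $M^\xi$, multiply by $\xi_1\cdots\xi_m$, and average. By (5),
$$\int f\,t\,Q[D\setminus A]=\int f_A\,t+\sum_{B\supsetneq A,\ B\text{ hedged}}\int f_B\,t\,Q[B\setminus A].$$
Each function $t\,Q[B\setminus A]/\Lambda^{|B\setminus A|}$ is an atom on $B$. So every balanced product $t$ on $A$ satisfies
$$\Big|\int f_A\,t\Big|\le\Delta(f)+\Lambda^k\sum_{B\supsetneq A}\|f_B\|_B .$$

Line 4 of **EXPAND** ensures that $f_A=\mathsf C_Af_A$. Hence $\int f_At'=\int f_A\,\mathsf C_At'$ for every product $t'$ on $A$, and Lemma 2 gives
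$$\|f_A\|_A\le4^k\Big(\Delta(f)+\Lambda^k\sum_{B\supsetneq A}\|f_B\|_B\Big).$$
There are at most $2^k$ hedged sets. Downward induction on $|A|$ gives $\Gamma(f)=O(\Delta(f))$. □

**Proof of Theorem 4.** For a hedged set $A$ and a balanced product $t$ on $A$, put
$$K(M)=\langle\psi\,t\,Q[D\setminus A]\rangle\,\langle Q[D]\rangle-\langle t\,Q[D\setminus A]\rangle\,\langle\psi\,Q[D]\rangle .$$
Since $\langle Q[D]\rangle\asymp1$, equation (3) says that the width is comparable to $\sup_{A,t}|K(M)|$.

Given $(A,L)$, let $N$ be the set of ancestors of $Y\cup Z$ in $H$. The *moral graph* on $N$ joins two nodes when one is a parent of the other or they have a common child in $N$. If $A\subseteq N$, condition 2 of Definition 5 holds exactly when this graph has a path from $U_*$ to $Y$ avoiding $X\cup Z$ [Lauritzen et al., 1990].

*Upper bound.* Fix $M$, $A$ and $t$, and choose a reference value for each node of $\hat G$. Obtain $M_L$ from $M$ by making every arrow outside $L$ supply the reference value of its tail. We claim that $K(M_L)=0$ unless $(A,L)$ is a witness.

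In each of the four averages defining $K(M_L)$, integrate out the nodes of $D\setminus N$ in reverse topological order. At its turn, a node occurs only in its own factor. A mechanism integrates to 1, and a factor of $t$ integrates to 0. So if $A\not\subseteq N$, both averages containing $t$ vanish.

Suppose instead that $A\subseteq N$ and condition 2 fails. Delete $X\cup Z$ from the moral graph, and separate the nodes still connected to $U_*$ from the rest. No factor has free arguments in both parts. The free arguments of the factors of $A$ lie in the first part, and $Y$ lies in the second. The four averages, in the order written, therefore factor as
$$\lambda\beta_\psi,\qquad\lambda'\beta_1,\qquad\lambda\beta_1,\qquad\lambda'\beta_\psi .$$
So again $K(M_L)=0$, which proves the claim.

Expand each mechanism around the reference values as $p_a=\sum_Fp_{a,F}$. Here $F$ ranges over sets of arrows into $a$, and $p_{a,F}$ is the mixed difference in the arguments supplied by $F$, with the other parents at their reference values. Then $|p_{a,\emptyset}|\le\Lambda$, and $|p_{a,F}|\le\rho_F$ for $F\ne\emptyset$. Passing to $M_L$ deletes exactly the terms with $F\not\subseteq L$.

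Substitute these expansions into $K(M)$. Let $K_L$ collect the terms in which the union of the sets $F$ is $L$. Then $K_L=O(\rho_L)$ and $K(M_L)=\sum_{L'\subseteq L}K_{L'}$. If $(A,L)$ is not a witness, neither is $(A,L')$ for any $L'\subseteq L$, so Möbius inversion gives $K_L=0$. Summing the remaining $K_L$ proves the upper bound.

*Lower bound.* We may assume that a witness exists. Among witnesses with the largest $\rho_L$, choose one with $A$ maximal. No node $b\in(N\cap D)\setminus A$ is joined to $A$ by a bidirected arc. Otherwise $A\cup\{b\}$ would be hedged, and $(A\cup\{b\},L)$ would be a witness, since $H$ only gains arrows. In particular, a hidden parent of $A$ in $H$ has no child in $N\setminus A$.

Take a shortest moral path $U_*,w_1,\dots,w_j\in Y$ avoiding $X\cup Z$. If $w_1$ were hidden, all its children in $N$ would lie in $A$, and $w_2$ would be adjacent to $U_*$. So $w_1\in Fa(A)$. By the same minimality, each pair $w_i,w_{i+1}$ lies in the set consisting of some $b\in(N\cap D)\setminus A$ and its parents in $H$.

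Introduce one *factor* for each node of $N\cap D$, and one for the outcome. Their *scopes* are:

- $Fa(a)$, for $a\in A$;
- $b$ together with its parents in $H$, for $b\notin A$;
- $Y$, for the outcome.

Let each node of $\hat G$ outside $X$ be a vector of signs, with the hidden nodes uniform. For each node $w\notin X\cup Z$ and each pair of factors whose scopes contain $w$, give $w$ a new sign assigned to exactly those two factors. Call such factors *linked*. Give each node of $Z$ one sign assigned to its own factor, and let $z$ set these signs to $+1$. Any node still without a sign receives an unused one.

For each node $b\in N\cap D$, let $\chi_b$ be the product of the signs assigned to its factor. Let $\chi$ be the product for the outcome. Each $\chi_b$ contains a sign of $b$ itself, because $b$ lies in $Y\cup Z$ or has a child in $N\cap D$. Hence $\mathsf E_b\chi_b=0$.

Put $t=\prod_{a\in A}\chi_a$ and $\psi=(1+\chi)/2$. Let $L_b$ be the set of arrows of $L$ into $b$, and set
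$$p_b=1+\delta\,\rho_{L_b}\,\chi_b\qquad\text{for }b\in(N\cap D)\setminus A .$$
All other mechanisms equal 1. For a small constant $\delta>0$, this model satisfies (F) and has strengths $\rho$. Also $Q[D\setminus A]=Q[D]$.

Regard the factors of $A$ as the single factor $t$. A product of distinct factors has average 1 if they form a union of connected classes of the link relation, and average 0 otherwise. The path above puts $t$ and $\chi$ in the same class. Let $\lambda$ be the product of $\delta\rho_{L_b}$ over the other members $b$ of that class. Expanding the mechanisms gives
$$\langle t\,Q[D]\rangle=\langle\chi\,Q[D]\rangle=0,\qquad\langle\chi\,t\,Q[D]\rangle=\lambda\langle Q[D]\rangle,\qquad\langle Q[D]\rangle\ge1 .$$
Therefore $K(M)\ge\lambda/2\ge\frac12\delta^{|V|}\rho_L$, which proves the lower bound. □
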